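\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{statement}{Statement}
\newtheorem{claim}{Claim}[statement]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\boldsymbol{P}}

\title{SELF-SELECTIVE RANDOMIZED VOTING RULES\\ IN LARGE ELECTORATES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes the randomized voting rules that re-elect themselves in large electorates with unrestricted strict preferences. Each voter ranks the rules on the ballot by one independent trial of each, and breaks ties with an arbitrarily small bias toward the incumbent. The numbers of alternatives and rivals are arbitrary, but are held fixed as the electorate grows. We show that, up to vanishing changes in probabilities, three properties of Paretian and neutral rules are equivalent: being re-elected with probability tending to one against any single rival; being so re-elected against any set of rivals; and selecting asymptotically maximal lotteries for some voter weights that tend to zero. Under anonymity the weights can be taken equal, which yields Fishburn's maximal lotteries. The characterization follows from two theorems for finite electorates.
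\end{abstract}

\noindent\emph{JEL codes:} D71, D72.

\section{Introduction}

\textsc{From} 1268 until the fall of the Republic in 1797, Venice elected its Doge through alternating rounds of ballots and lots. One of the most durable voting rules on record was thus a randomized one. The theory of durable voting rules, by contrast, is mostly about deterministic rules, and its message is negative. Koray (2000) called a rule \emph{universally self-selective} if it chooses itself from every finite set of neutral rules containing it, and proved that dictatorships are the only unanimous and neutral rules with this property. Hermida-Rivera and Kerman (2025) proved that nothing changes when the incumbent faces one rival at a time. They also proved that the Condorcet rule is the only unanimous, neutral and anonymous rule that passes either test once profiles without a strong Condorcet winner are excluded. Behind both papers lies one question: can a democratic rule be counted on to re-elect itself \emph{whatever the preferences are}, and if so, which one?

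In this paper, we answer this question for randomized rules in large electorates. As in Koray's model, voters judge rules by their outcomes. Since outcomes are now random, we let each voter observe one independent trial of each rule and rank the rules accordingly; this is the sampling procedure of Osborne and Rubinstein (1998). A voter whose trials tie leans slightly toward the incumbent. The incumbent rule is then applied to these rankings, and we ask how likely it is to select itself.

The answer involves \emph{maximal lotteries} (Kreweras, 1965; Fishburn, 1984), which are the lotteries whose expected majority margin against every alternative is non-negative. Theorem~\ref{t1} concerns Paretian and neutral rules that respond sharply to a small uniform lead in two-way votes. If the bias is at most one half and such a rule is re-elected more often than not against each single rival, then it selects approximately maximal lotteries for some small voter weights. The number of alternatives on which the rule must be tested does not depend on the number of voters. Conversely, Theorem~\ref{t2} shows that a small perturbation of a maximal lottery rule with small weights is re-elected with high probability against many rivals at once.

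Theorem~\ref{t3} combines the two and assumes only the Pareto and neutrality axioms. As the electorate grows, and up to vanishing changes in probabilities, binary self-selectivity, universal self-selectivity and asymptotic maximality for vanishing weights coincide. By Corollary~\ref{c1}, anonymity makes the weights equal. This is an asymptotic counterpart, on the unrestricted domain, of Hermida-Rivera and Kerman's characterization of the Condorcet rule.

Most of the work goes into deriving the weights, since nothing in the axioms says that votes are added up, or even that they count monotonically. For instance, Corollary~\ref{c2} shows that a rule which settles two-way votes through a three-state electoral college cannot be binary self-selective, whatever it does with more alternatives. The proof confronts the rule with a divide-the-dollar problem and shows that the price at which a rival can buy support must be nearly linear. The slopes of these prices are the weights. Linear prices are familiar from equilibria of Colonel Blotto and redistribution games (Gross and Wagner, 1950; Myerson, 1993; Laslier and Picard, 2002), where an additive count of votes is given from the start. To obtain one weight vector for the whole electorate, we use a theorem of Kalton and Roberts (1983) on nearly additive set functions.

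Several authors have tried to escape Koray's theorem with deterministic rules. Koray and \"Unel (2003) again find dictatorships among tops-only rules; Koray and Slinko (2008) obtain further rules by restricting the rivals; and Koray and \c{S}enocak (2024) study families of rules that select one of their own members. The closest work on randomized rules is Hermida-Rivera (2025), whose different axiom of \emph{self-equivalence}, together with anonymity, efficiency, monotonicity and neutrality, characterizes uniform random dictatorship. For yes-or-no issues and ex-ante preferences, stable rules are studied by Barber\`a and Jackson (2004), Azrieli and Kim (2016) and Gafni (2025).

Other authors have reached maximal lotteries or weighted majorities by different routes. Brandl, Brandt and Seedig (2016) and Brandl and Brandt (2026) characterize maximal lotteries by consistency across electorates and across components of similar alternatives. Brandl and Brandt (2020) derive them from Arrow's axioms for convex preferences over lotteries. H\"aggstr\"om, Kalai and Mossel (2006) single out weighted majorities by a law of large numbers for dependent votes. We impose none of these conditions.

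Section~\ref{env} sets up the model, Section~\ref{ax} states the axioms, and Section~\ref{res} proves the results.

\section{Environment}\label{env}

Let $N=\{1,\dots,n\}$ be the \emph{voter set}. A \emph{profile} $P=(P_i)_{i\in N}$ on a finite set $A$ gives each voter a strict linear order on $A$, and every profile is admissible. Let $\Delta(A)$ be the set of \emph{lotteries} on $A$. We identify an alternative with the lottery that selects it surely, and write $\langle p,q\rangle=\sum_x p(x)q(x)$. A \emph{voting rule} $\sigma$ assigns a lottery $\sigma(P)\in\Delta(A_m)$ to every profile $P$ on $A_m=\{a_1,\dots,a_m\}$, for every $m\in\mathbb N$.

Given a profile, let $g_i(x,y)$ be $1$ if $xP_iy$, $-1$ if $yP_ix$, and $0$ if $x=y$. Extend $g_i$ bilinearly to lotteries. Given \emph{weights} $w\in\Delta(N)$, let $g_w=\sum_iw_ig_i$ be the \emph{weighted majority margin}, and let $\|w\|^2=\sum_iw_i^2$. Note that $g_w(p,p)=0$.

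\begin{definition}[Maximal lotteries]
A lottery $p$ is \emph{$w$-maximal} at $P$ if $g_w(p,y)\ge0$ for all alternatives $y$. The \emph{deficit} of a rule $\sigma$ is
\[
\alpha_w(\sigma,m)=\max_{P,\,y}\,\bigl[-g_w(\sigma(P),y)\bigr]\ \ge 0,
\]
where $P$ ranges over all profiles with at most $m$ alternatives.
\end{definition}

Equal weights give Fishburn's maximal lotteries.

A \emph{sequence of rules} $(\sigma_n)$ specifies one rule for each electorate size $n$. It is \emph{asymptotically maximal} for the weights $(w^n)$ if $\alpha_{w^n}(\sigma_n,m)\to0$ for every $m$. Thus, whenever the weighted margins of a sequence of profiles on $A_m$ converge, every limit point of the selected lotteries is maximal for the limiting margins. The weights are \emph{diffuse} if $\max_iw^n_i\to0$. Two sequences of rules are \emph{asymptotically equal} if, for every $m$, the total variation distance between their lotteries tends to zero uniformly over profiles with at most $m$ alternatives.

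\section{Axioms}\label{ax}

The first three axioms are standard.

\begin{axiom}[Pareto]
A rule is \emph{Paretian} if it gives no probability to unanimously dominated alternatives. Formally, $\sigma(P)(y)=0$ whenever some $x$ satisfies $xP_iy$ for all $i\in N$.
\end{axiom}

\begin{axiom}[Anonymity]
A rule is \emph{anonymous} if permuting the voters never changes its lottery.
\end{axiom}

\begin{axiom}[Neutrality]
A rule is \emph{neutral} if permuting the alternatives permutes its lottery in the same way.
\end{axiom}

A neutral rule applies unambiguously to profiles on any finite set, through any bijection with some $A_m$. In particular, it applies to profiles on sets of rules.

Let $T$ be a \emph{ballot} consisting of a neutral \emph{incumbent} $\sigma$ and finitely many neutral \emph{rivals}. Fix a profile $P$ and a \emph{bias} $\theta\in(0,1]$. Each voter $i$ draws one alternative from $\sigma'(P)$ for each $\sigma'\in T$, and ranks the rules as $P_i$ ranks her draws. With probability $\theta$, she puts the incumbent ahead of all rules tied with it. She breaks all remaining ties uniformly at random. All draws and tie-breaks are independent, both within and across voters. This produces a random profile $\bP$ on $T$, and the \emph{re-election probability} is
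\[
\rho_\theta(\sigma,P,T)=\E\bigl[\sigma(\bP)(\sigma)\bigr].
\]
If the rules in $T$ are deterministic and have distinct outcomes, then $\bP$ is the unique compatible profile of Koray (2000), and $\rho_\theta$ is $1$ or $0$ according as $\sigma$ passes or fails his test.

Let $\rho_\theta(\sigma;m,k)$ be the infimum of $\rho_\theta(\sigma,P,T)$ over all profiles with at most $m$ alternatives and all ballots with at most $k$ rivals.

\begin{axiom}[Binary self-selectivity]\label{bin}
A sequence of neutral rules is \emph{binary self-selective} if its re-election against one rival becomes certain, however small the bias. Formally, $\rho_\theta(\sigma_n;m,1)\to1$ for all $\theta\in(0,1]$ and $m\in\mathbb N$.
\end{axiom}

\begin{axiom}[Universal self-selectivity]
A sequence of neutral rules is \emph{universally self-selective} if the same holds against any fixed number of rivals. Formally, $\rho_\theta(\sigma_n;m,k)\to1$ for all $\theta\in(0,1]$ and $m,k\in\mathbb N$.
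\end{axiom}

Ballots with one rival have a simple description. Given a neutral rule $\sigma$ and $u\in[0,1]^N$, let $F(u)$ be the probability that $\sigma$ selects $x$ from $\{x,y\}$ when each voter $i$ independently prefers $x$ with probability $u_i$. The function $F$ is affine in each coordinate, and neutrality gives
\begin{equation}\label{odd}
F(u)+F(\one-u)=1,
\end{equation}
where $\one=(1,\dots,1)$. If the incumbent selects $p$ and a rival $\sigma'$ selects $q$, then voter $i$ ranks the incumbent above $\sigma'$ with probability
\begin{equation}\label{supp}
s_i(p,q)=\tfrac12\bigl(1+g_i(p,q)+\theta\langle p,q\rangle\bigr).
\end{equation}
Hence $\rho_\theta(\sigma,P,\{\sigma,\sigma'\})=F(s(p,q))$.

At any given profile, every lottery $q$ is selected by some neutral rival. Indeed, a rival can attach the probabilities of $q$ to the positions in voter $1$'s ranking, and can differ from $\sigma$ on some other number of alternatives.

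The last axiom is used for finite electorates. For Paretian sequences, it will follow from binary self-selectivity.

\begin{axiom}[Responsiveness]
Given $\kappa\in(0,1/2)$, a neutral rule is \emph{$\kappa$-responsive} if a uniform lead of $\kappa$ nearly always carries a two-way vote. Formally, $F(t\one)\ge1-\kappa$ for all $t\in[1/2+\kappa,1]$.
\end{axiom}

This is the conclusion of Condorcet's jury theorem. Large electorates satisfy it under majority rule and under electoral colleges alike. A dictatorship is re-elected with probability at least $(1+\theta)/2$ against each single rival, but it is not $\kappa$-responsive for $\kappa<1/4$. It also violates Axiom~\ref{bin}, because an indifferent dictator may abandon her rule.

\begin{example}
Let three equal groups hold the rankings $xyz$, $yzx$ and $zxy$, and let $\sigma$ decide two-way votes by majority. If $\sigma$ selects one alternative surely, then some rival wins two thirds of the votes. Suppose instead that $\sigma$ selects the uniform lottery $p$. For equal weights and any $q$, we have $g_w(p,q)=0$ and $\langle p,q\rangle=1/3$. By \eqref{supp}, the incumbent's expected vote share is $1/2+\theta/6$ against every rival. Its re-election probability at this profile therefore tends to one as the groups grow.
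\end{example}

\section{Results}\label{res}

\begin{theorem}\label{t1}
For every $\varepsilon\in(0,1)$ and $m\ge2$, there are $M\ge m$ and $\kappa\in(0,1/10)$ such that the following holds for every $n$ and every $\theta\in(0,1/2]$. Let $\sigma$ be a Paretian, neutral and $\kappa$-responsive rule. Suppose that its re-election probability exceeds $1/2$ against each single rival at each profile with at most $M$ alternatives. Then there are weights $w\in\Delta(N)$ such that
\[
\max_{i\in N}w_i\le\varepsilon\qquad\text{and}\qquad\alpha_w(\sigma,m)\le\theta+\varepsilon .
\]
\end{theorem}

\begin{proof}
Call a rule \emph{$(M,\kappa)$-stable} if it satisfies the hypotheses of the theorem for some $n$ and $\theta$. Raising $M$ or lowering $\kappa$ strengthens this requirement. The proof consists of three statements. The first finds weights for the cells of a partition of $N$, the second finds a single weight vector for all partitions, and the third shows that this vector has the required properties.

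\begin{statement}\label{s1}
For every odd $R\ge5$ and every $D\in\mathbb N$, there are $M$ and $\kappa$ with the following property. Let $\sigma$ be $(M,\kappa)$-stable, and let $N_1,\dots,N_d$ be a partition of $N$ with $d\le D$. Then there is $v\in\Delta(\{1,\dots,d\})$ such that $F(u)<1/2$ whenever $u$ takes a constant value $u_b\in[0,1-1/R]$ on each cell $N_b$ and $\sum_bv_bu_b\le1/2-3/R$.
\end{statement}

Set
\[
J=R^2,\qquad \ell_0=\frac{J+1}2,\qquad C=J!,\qquad L=DCJ,
\]
\[
M=(1+2^{DC})(L+1)^{DC},\qquad \kappa=\frac1{4J^{DC}} .
\]
A \emph{level} is an element of $\{0,\dots,J-1\}$. Let $\Gamma=\{1,\dots,d\}\times\mathbb Z_C$. A \emph{coloring} $\chi:N\to\mathbb Z_C$ places voter $i\in N_b$ in \emph{group} $(b,\chi(i))\in\Gamma$; some groups may be empty. Given $z\in[0,1]^\Gamma$, let $z^\chi\in[0,1]^N$ give each voter the entry of her group. An array of levels $a=(a_{bj})_{(b,j)\in\Gamma}$ is \emph{balanced} if $\frac1C\sum_ja_{bj}=\ell_0$ for every $b$. Statement~\ref{s1} follows from four claims.

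\begin{claim}\label{cl1}
Some coloring $\chi$ satisfies $F((a/J)^\chi)>1/2$ for all balanced arrays $a$.
\end{claim}

Color the voters independently and uniformly, and fix a balanced $a$. The coordinates of $(a/J)^\chi$ are independent, each with mean $\ell_0/J=1/2+1/(2J)\ge1/2+\kappa$. Since $F$ is affine in each coordinate and $\sigma$ is $\kappa$-responsive,
\[
\E\,F((a/J)^\chi)=F\bigl((\ell_0/J)\one\bigr)\ge1-\kappa .
\]
By Markov's inequality, $F((a/J)^\chi)\le1/2$ with probability at most $2\kappa$. There are at most $J^{DC}$ arrays and $2\kappa J^{DC}<1$, which proves the claim. Fix such a coloring.

We now build the profile at which $\sigma$ is tested. Let
\[
X=\Bigl\{x\in\mathbb Z_{\ge0}^\Gamma:\ \sum_{\gamma\in\Gamma}x_\gamma=L\Bigr\}
\]
be the set of \emph{divisions} of $L$ coins among the groups. The alternatives are the divisions, together with a \emph{copy} $(x,B)$ for each $x\in X$ and $B\subseteq\Gamma$. There are at most $M$ of them. Group $\gamma$ orders the divisions by decreasing $x_\gamma$, breaking ties by a fixed order on $X$. It inserts the copies $(x,B)$ with $\gamma\notin B$ directly below $x$, and puts all copies with $\gamma\in B$ at the bottom. Every voter holds the ranking of her group.

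Each copy $(x,B)$ is unanimously dominated by $x$. By the Pareto axiom, $\sigma$ therefore selects a random division, which we denote by $\xi$.

\begin{claim}\label{cl2}
Let $y\in\mathbb Z_{\ge0}^\Gamma$ satisfy $\sum_\gamma y_\gamma\le L$, and let $0\le z_\gamma\le\Pr(\xi_\gamma<y_\gamma)$ for all $\gamma$. Then $F(z^\chi)<1/2$.
\end{claim}

Raising a coordinate of $y$ preserves the hypothesis on $z$, so we may assume that $y\in X$. Let $\pi_\gamma\ge z_\gamma$ be the probability that group $\gamma$ ranks $y$ strictly above $\xi$. Consider a rival that selects the copy $(y,B)$, where $B$ is random and $\Pr(\gamma\notin B)=z_\gamma/\pi_\gamma$, with $0/0=0$. A voter in group $\gamma$ prefers this copy to $\xi$ exactly when $\gamma\notin B$ and she ranks $y$ strictly above $\xi$. A copy never ties with a division, so she supports the rival with probability $z_\gamma$. Stability gives $F(\one-z^\chi)>1/2$, and the claim follows from \eqref{odd}.

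For each level $\ell$, let $y_\gamma(\ell)$ be the least integer $y\ge0$ with $\Pr(\xi_\gamma<y)\ge\ell/J$. Define the \emph{price} of level $\ell$ in cell $b$, and its average, by
\[
c_b(\ell)=\frac1L\sum_{j\in\mathbb Z_C}y_{bj}(\ell),\qquad \bar c_b=\frac1J\sum_{\ell=0}^{J-1}c_b(\ell).
\]
Each $c_b$ is non-decreasing, and $c_b(0)=0$.

\begin{claim}\label{cl3}
We have $\sum_b\bar c_b\le1+1/J$, and every balanced array $a$ satisfies $\sum_b\frac1C\sum_jc_b(a_{bj})>1$.
\end{claim}

Let $Q_\gamma(t)=\min\{y:\Pr(\xi_\gamma\le y)\ge t\}$ be the quantile function of $\xi_\gamma$. For $\ell\ge1$, we have $y_\gamma(\ell)=Q_\gamma(\ell/J)+1$. Since $Q_\gamma$ is non-negative and non-decreasing,
\[
\frac1J\sum_{\ell=0}^{J-1}y_\gamma(\ell)\le1+\int_0^1Q_\gamma(t)\,dt=1+\E\,\xi_\gamma .
\]
Summing over $\gamma$ and dividing by $L$ gives $\sum_b\bar c_b\le(dC+L)/L\le1+1/J$.

Now let $a$ be balanced. For each $t\in\mathbb Z_C$, the shifted array $(a_{b,j+t})$ is balanced too. Claims~\ref{cl1} and \ref{cl2} therefore force $\sum_{b,j}y_{bj}(a_{b,j+t})>L$. Averaging over $t$ and dividing by $L$ gives the second inequality.

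The next claim says that prices are nearly linear.

\begin{claim}\label{cl4}
There are numbers $h_b,\lambda_b\ge0$ and errors $e_b(\ell)\ge0$ such that
\[
c_b(\ell)=h_b+\lambda_b(\ell-\ell_0)+e_b(\ell)
\]
for all $b$ and $\ell$, and such that $\Lambda=\sum_b\lambda_b$ satisfies
\[
\Lambda>0,\qquad\sum_bh_b\le1+2\Lambda,\qquad\sum_b\sum_\ell e_b(\ell)\le2J\Lambda .
\]
\end{claim}

Let $h_b\ge0$ be the value at $\ell_0$ of the lower convex envelope of $c_b$ on $[0,J-1]$. Let $\lambda_b$ be the slope of a line supporting the envelope at $\ell_0$. The resulting errors are non-negative. In particular, $e_b(0)\ge0$ gives $\lambda_b\ell_0\ge h_b\ge0$.

The number $h_b$ is either $c_b(\ell_0)$, or an average of $c_b$ over two levels $\ell<\ell_0<\ell'$ with mean level $\ell_0$. In the second case, the averaging coefficients are multiples of $1/(\ell'-\ell)$, and hence of $1/C$. So there is a balanced array with $\frac1C\sum_jc_b(a_{bj})=h_b$ for all $b$. By Claim~\ref{cl3}, $\sum_bh_b>1$, and thus $\Lambda>1/\ell_0>1/J$.

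The average of $\ell-\ell_0$ over all levels is $-1$. Hence
\[
\sum_bh_b+\frac1J\sum_b\sum_\ell e_b(\ell)=\sum_b\bar c_b+\Lambda\le1+\frac1J+\Lambda\le1+2\Lambda .
\]
Both remaining bounds follow, since the errors are non-negative and $\sum_bh_b>1$.

To finish Statement~\ref{s1}, set $v_b=\lambda_b/\Lambda$. Let $u$ be as in the statement, and let $\ell_b=\lceil Ju_b\rceil$. Then $\ell_b\le J-R$ and
\[
\sum_bv_b\ell_b\le\frac J2-3R+1=\ell_0-3R+\frac12 .
\]
The monotonicity of prices and Claim~\ref{cl4} yield
\begin{align*}
\sum_bc_b(\ell_b)&\le\frac1R\sum_{t=0}^{R-1}\sum_bc_b(\ell_b+t)\\
&\le1+2\Lambda+\Lambda\Bigl(-3R+\frac12+\frac{R-1}2\Bigr)+\frac{2J\Lambda}R
=1+\Lambda\Bigl(2-\frac R2\Bigr)\le1 .
\end{align*}
So Claim~\ref{cl2} applies with $y_{bj}=y_{bj}(\ell_b)$ and $z_{bj}=u_b$, and it gives $F(u)<1/2$.

\begin{statement}\label{s2}
For every $\delta\in(0,1/10]$ and every $D\ge3$, there are $M$ and $\kappa$ with the following property. For every $(M,\kappa)$-stable rule, there is $w\in\Delta(N)$ such that $F(u)<1/2$ whenever $u\in[0,1-\delta]^N$ takes at most $D$ distinct values and $w\cdot u\le1/2-\delta$.
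\end{statement}

We use the following result of Kalton and Roberts (1983, Theorem 4.1). Let $\nu:2^N\to\mathbb R$ satisfy $\nu(\emptyset)=0$ and $|\nu(S\cup S')-\nu(S)-\nu(S')|\le\zeta$ for all disjoint $S,S'$. Then some additive $\mu:2^N\to\mathbb R$ satisfies $|\mu(S)-\nu(S)|\le45\zeta$ for all $S$. What matters is that the constant does not depend on $n$.

Choose an odd $R\ge13000/\delta$, and take $M$ and $\kappa$ from Statement~\ref{s1}. For each partition $\Pi$ with at most $D$ cells, fix weights $v^\Pi$ as provided there. We write $v^\Pi(S)$ for the weight of a union of cells, and $v^\Pi\cdot u$ for the weighted mean of a vector that is constant on cells.

If $S$ is a union of cells of both $\Pi$ and $\Pi'$, then
\begin{equation}\label{agree}
|v^\Pi(S)-v^{\Pi'}(S)|<24/R .
\end{equation}
To see this, suppose that $v^\Pi(S)-v^{\Pi'}(S)\ge24/R$. Let $t$ be the midpoint of these two weights, let $\one_S$ be the indicator vector of $S$, and let
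\[
u=\tfrac12\one+\tfrac14(\one_S-t\one)\in[\tfrac14,\tfrac34]^N .
\]
Then $v^{\Pi'}\cdot u$ and $v^\Pi\cdot(\one-u)$ are both at most $1/2-3/R$. By Statement~\ref{s1}, both $F(u)$ and $F(\one-u)$ are below $1/2$, which contradicts \eqref{odd}.

Let $\nu(S)$ be the weight of $S$ in the partition formed by the non-empty sets among $S$ and $N\setminus S$. Then $\nu\ge0$, $\nu(\emptyset)=0$ and $\nu(N)=1$. Two disjoint sets $S,S'$ generate a partition with at most three cells, whose weights are additive. Applying \eqref{agree} to $S$, $S'$ and $S\cup S'$ gives
\[
|\nu(S\cup S')-\nu(S)-\nu(S')|\le72/R .
\]
Hence some additive $\mu$ is within $\beta=3240/R<1/2$ of $\nu$ on every set.

Let $\mu^+$ be obtained from $\mu$ by replacing its negative point masses with zero. Those masses sum to at least $-\beta$, because $\nu\ge0$. So $\mu^+$ is within $2\beta$ of $\nu$ on every set, and $|\mu^+(N)-1|\le2\beta<1$. The weights $w=\mu^+/\mu^+(N)$ are within $2\beta$ of $\mu^+$, and thus within $4\beta$ of $\nu$, on every set. By \eqref{agree}, every union $S$ of cells of $\Pi$ satisfies
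\[
|w(S)-v^\Pi(S)|\le4\beta+24/R=12984/R .
\]

Now let $u$ be as in the statement, and let $\Pi$ be its partition into level sets. Integrating the last bound over the sets $S=\{i:u_i>t\}$ for $t\in[0,1]$ gives
\[
v^\Pi\cdot u\le w\cdot u+12984/R\le1/2-3/R .
\]
Since also $u\in[0,1-1/R]^N$, Statement~\ref{s1} gives $F(u)<1/2$.

\begin{statement}
Take $M$ and $\kappa$ from Statement~\ref{s2} with $\delta=\varepsilon/10$ and $D=2^m$, adjusted so that $M\ge m$ and $\kappa\le\delta$. Then the weights $w$ given there satisfy the theorem.
\end{statement}

Consider a profile $P$ with at most $m$ alternatives and an alternative $y$. Let $p=\sigma(P)$, and let a rival select $q=4\delta p+(1-4\delta)y$. Since $\theta\le1/2$, we have $s_i(p,p)\le3/4$, and so
\[
s_i(p,q)\le3\delta+(1-4\delta)s_i(p,y)\le1-\delta .
\]
Moreover, $s_i(p,q)$ depends on $i$ only through the set of alternatives that she ranks above $y$. It therefore takes at most $2^m$ values. As $F(s(p,q))>1/2$, Statement~\ref{s2} gives $w\cdot s(p,q)>1/2-\delta$. Hence $w\cdot s(p,y)>1/2-4\delta$. By \eqref{supp}, $g_w(p,y)>-\theta p(y)-8\delta$, which proves that $\alpha_w(\sigma,m)\le\theta+\varepsilon$.

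Finally, fix a voter $i$ and let $t=1/2+\kappa$. Let $u$ equal $0$ at $i$ and $t$ elsewhere. Since $F$ is affine in coordinate $i$,
\[
1-\kappa\le F(t\one)\le t+(1-t)F(u).
\]
As $\kappa<1/6$, this implies $F(u)\ge1/2$. By Statement~\ref{s2}, $(1-w_i)t>1/2-\delta$. Therefore $w_i<2(\kappa+\delta)\le\varepsilon$.
\end{proof}

We now turn to the converse.

\begin{theorem}\label{t2}
Let $\varphi$ be a Paretian and neutral rule, let $w\in\Delta(N)$, and let $\eta\in(0,1]$. There is a Paretian and neutral rule $\sigma$, within total variation distance $\eta$ of $\varphi$ at every profile, such that
\[
\rho_\theta(\sigma;m,k)\ge1-\eta-\frac{4m\alpha}{\eta^2}-k\exp\Bigl(-\frac{\eta^4}{32m^2\|w\|^2}\Bigr)
\]
whenever $\theta\ge\eta$ and $\alpha:=\alpha_w(\varphi,\max\{m,k+1\})\le\eta^2/(2m)$. If $\varphi$ is anonymous and the weights are equal, then $\sigma$ is anonymous.

Moreover, for every $w$ there is a Paretian and neutral $\varphi$ with $\alpha=0$ for all $m$ and $k$, and it is anonymous if the weights are equal.
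\end{theorem}

\begin{proof}
The first of two statements constructs the perturbation. It is a quantitative relative of Tucker's (1956) strict complementarity theorem for skew-symmetric matrices.

\begin{statement}\label{s4}
For every $\eta\in[0,1]$, there is a Paretian and neutral rule $\psi_\eta$, anonymous if the weights are equal, whose lottery $r=\psi_\eta(P)$ at any profile on $A$ satisfies
\begin{equation}\label{edge}
g_w(r,y)+\eta\,r(y)\ge\eta/|A|\qquad\text{for all }y\in A .
\end{equation}
\end{statement}

Let $B\subseteq A$ be the set of alternatives that are not unanimously dominated. Consider the zero-sum game on $\Delta(B)\times\Delta(B)$ with payoff $g_w(r,q)+\eta\langle r,q\rangle$ to the player who chooses $r$. Against any $q$, the reply $r=q$ earns $\eta\langle q,q\rangle\ge\eta/|A|$. By the minimax theorem, some $r\in\Delta(B)$ satisfies \eqref{edge} for all $y\in B$.

If $y\notin B$, then all voters prefer some $y'\in B$ to $y$. So $g_i(x,y)\ge g_i(x,y')$ for all $x\in B$, and the difference equals $1$ at $x=y'$. Hence $g_w(r,y)\ge g_w(r,y')+r(y')\ge\eta/|A|$.

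The solutions of \eqref{edge} in $\Delta(B)$ thus form a non-empty, compact and convex set. Let $\psi_\eta(P)$ be its unique point of least Euclidean norm. This choice commutes with permutations of the alternatives. When the weights are equal, it is also unaffected by permutations of the voters.

Taking $\varphi=\psi_0$ proves the last sentence of the theorem.

\begin{statement}
The rule $\sigma=(1-\eta)\varphi+\eta\psi_\eta$ satisfies the theorem.
\end{statement}

Only the bound needs proof. Let $\mu=\eta^2/(2m)$, and let $p=\sigma(P)$ at a profile with at most $m$ alternatives. By \eqref{edge} and $\theta\ge\eta$, every alternative $y$ satisfies
\[
g_w(p,y)+\theta p(y)\ge-\alpha+\eta^2/m\ge\mu .
\]
By linearity, $g_w(p,q)+\theta\langle p,q\rangle\ge\mu$ for every lottery $q$.

Let $Z_j$ be the weighted margin of the incumbent over the $j$th rival $\sigma'_j$ in the random profile $\bP$. It is a sum of independent terms $\pm w_i$, and $\E Z_j\ge\mu$ by \eqref{supp}. By Hoeffding's (1963) inequality and a union bound, all $Z_j$ exceed $\mu/2$ except with probability at most $k\exp(-\mu^2/(8\|w\|^2))$.

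Suppose that they do, and let $p'=\varphi(\bP)$. The ballot has at most $k+1$ elements. So, computing margins at $\bP$,
\[
-\alpha\le g_w(p',\sigma)=-\sum_jp'(\sigma'_j)Z_j\le-\frac\mu2\bigl(1-p'(\sigma)\bigr).
\]
Therefore $\sigma(\bP)(\sigma)\ge(1-\eta)p'(\sigma)\ge1-\eta-2\alpha/\mu$. Substituting the value of $\mu$ completes the proof.
\end{proof}

Because $M$ and $\kappa$ in Theorem~\ref{t1} do not depend on $n$, the two theorems combine into a characterization.

\begin{theorem}\label{t3}
For any sequence $(\sigma_n)$ of Paretian and neutral rules, the following are equivalent:
\begin{enumerate}
\item[(i)] it is asymptotically equal to a binary self-selective sequence of Paretian and neutral rules;
\item[(ii)] it is asymptotically equal to a universally self-selective sequence of Paretian and neutral rules;
\item[(iii)] it is asymptotically maximal for some diffuse weights.
\end{enumerate}
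Every diffuse sequence of weights arises in this way.
\end{theorem}

\begin{proof}
Clearly, (ii) implies (i).

Assume (i). Asymptotic equality preserves (iii), so we may suppose that $(\sigma_n)$ is itself binary self-selective. Fix $\varepsilon\in(0,1)$ and $m\ge2$, take $M$ and $\kappa$ from Theorem~\ref{t1}, and let $\theta=\min\{\varepsilon,2\kappa\}$. For all large $n$,
\[
\rho_\theta(\sigma_n;M,1)\ge1-\kappa>1/2 .
\]
This also makes $\sigma_n$ $\kappa$-responsive. Indeed, at the profile on $\{x,y\}$ where everyone prefers $x$, the Pareto axiom makes $\sigma_n$ select $x$. As the rival's lottery moves from $x$ to $y$, the vector \eqref{supp} runs through $t\one$ for all $t\in[(1+\theta)/2,1]$, and this interval contains $[1/2+\kappa,1]$.

Thus, for all large $n$, Theorem~\ref{t1} supplies weights with $\max_iw_i\le\varepsilon$ and $\alpha_w(\sigma_n,m)\le2\varepsilon$. Choose $n_2<n_3<\cdots$ so that this holds with $(\varepsilon,m)=(1/j,j)$ for all $n\ge n_j$. For $n_j\le n<n_{j+1}$, let $w^n$ be the corresponding weights. These weights establish (iii).

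Assume (iii), with weights $(w^n)$. Choose $m_n\to\infty$ slowly enough that $\alpha_n:=\alpha_{w^n}(\sigma_n,m_n)\to0$, and let
\[
\eta_n=\min\Bigl\{1,\ \bigl(\alpha_n+\max_iw^n_i\bigr)^{1/5}\Bigr\}.
\]
Then $\eta_n\to0$ and $\alpha_n/\eta_n^2\to0$. Also $\eta_n^4/\|w^n\|^2\to\infty$, because $\|w^n\|^2\le\max_iw^n_i$. Apply Theorem~\ref{t2} to $\sigma_n$, $w^n$ and $\eta_n$. The resulting sequence is asymptotically equal to $(\sigma_n)$. For any fixed $\theta$, $m$ and $k$, the conditions of that theorem eventually hold, and its bound tends to one. This proves (ii).

Finally, for any diffuse weights, the rules $\psi_0$ of Statement~\ref{s4} satisfy (iii).
\end{proof}

\begin{corollary}\label{c1}
There is a universally self-selective sequence of Paretian, neutral and anonymous rules. Every binary self-selective sequence of such rules is asymptotically maximal for equal weights. In particular, fix $m$ and $\mu>0$. Such a sequence selects the Condorcet winner with probability tending to one, uniformly over profiles with at most $m$ alternatives at which that winner beats every other alternative by at least $\mu n$ votes.
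\end{corollary}

\begin{proof}
For existence, apply Theorem~\ref{t2} with equal weights, $\varphi=\psi_0$ and $\eta=n^{-1/5}$.

For the second assertion, take weights $w^n$ from Theorem~\ref{t3}. By anonymity, $\alpha_{w}(\sigma_n,m)$ is unchanged when the coordinates of $w$ are permuted. It is also convex in $w$, being a maximum of linear functions. Averaging over all permutations shows that the deficit $\bar\alpha_n$ for equal weights is at most $\alpha_{w^n}(\sigma_n,m)$, which tends to zero.

Finally, let $x$ be a Condorcet winner as in the statement, and let $p$ be the selected lottery. For equal weights, $-\bar\alpha_n\le g_w(p,x)\le-\mu(1-p(x))$. Hence $p(x)\ge1-\bar\alpha_n/\mu$.
\end{proof}

The next corollary shows that giving all voters equal and negligible power is not enough for stability.

\begin{corollary}\label{c2}
Divide the voters into three states of equal odd size. Let $\sigma$ be a Paretian and neutral rule that decides two-way votes by a majority of the state majorities. There are absolute constants $M$ and $n_0$ such that, if $n\ge n_0$ and $\theta\le1/2$, then $\sigma$ is re-elected with probability at most $1/2$ against some single rival at some profile with at most $M$ alternatives.
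\end{corollary}

\begin{proof}
Take $M$ and $\kappa$ from Statement~\ref{s2} with $\delta=1/20$ and $D=3$. Consider the three vectors $u$ that equal $0.6$ on two states and $0.1$ on the third. By the law of large numbers, for large $n$ the rule is $\kappa$-responsive and $F(u)>1/2$ at all three vectors. For any $w\in\Delta(N)$, the three values $w\cdot u$ have mean $13/30<1/2-\delta$. So no weights satisfy Statement~\ref{s2}, and $\sigma$ is not $(M,\kappa)$-stable.
\end{proof}

For fixed $\eta$ and $k$ and equal weights, Theorem~\ref{t2} needs a number of voters of order $m^2$. This order cannot be improved.

\begin{proposition}
If $m$ divides $n$, then every neutral and anonymous rule $\sigma$ satisfies
\[
\rho_\theta(\sigma;m,1)\le\frac12+\frac\theta m\sqrt{\frac n2}.
\]
\end{proposition}

\begin{proof}
Let $n/m$ voters hold each cyclic shift of one ranking of $A_m$. By anonymity and neutrality, $\sigma$ selects the uniform lottery. Against a rival that does the same, its re-election probability is $F((1/2+t)\one)$, where $t=\theta/(2m)$. By \eqref{odd}, $F(\frac12\one)=1/2$. The relative entropy of a coin with bias $t$ with respect to a fair coin is at most $4t^2$. Pinsker's inequality for $n$ independent coins thus gives $F((1/2+t)\one)-1/2\le t\sqrt{2n}$.
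\end{proof}

The same profile shows why voters need separate trials. If all of them observed one common draw from each of the two rules, then the two draws would differ with probability $1-1/m$, and by symmetry the incumbent would win exactly half of these contests. Its re-election probability would then be at most $1/2+1/(2m)$, however large the electorate.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Azrieli, Y. and S. Kim (2016). On the self-(in)stability of weighted majority rules. \emph{Games and Economic Behavior} 100, 376--389.

Barber\`a, S. and M. O. Jackson (2004). Choosing how to choose: Self-stable majority rules and constitutions. \emph{Quarterly Journal of Economics} 119, 1011--1048.

Brandl, F. and F. Brandt (2020). Arrovian aggregation of convex preferences. \emph{Econometrica} 88, 799--844.

Brandl, F. and F. Brandt (2026). Consistent probabilistic social choice revisited. arXiv:2606.10998.

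Brandl, F., F. Brandt and H. G. Seedig (2016). Consistent probabilistic social choice. \emph{Econometrica} 84, 1839--1880.

Fishburn, P. C. (1984). Probabilistic social choice based on simple voting comparisons. \emph{Review of Economic Studies} 51, 683--692.

Gafni, Y. (2025). Centralization and stability in formal constitutions. arXiv:2512.22051.

Gross, O. and R. Wagner (1950). A continuous Colonel Blotto game. RAND Memorandum RM-408.

H\"aggstr\"om, O., G. Kalai and E. Mossel (2006). A law of large numbers for weighted majority. \emph{Advances in Applied Mathematics} 37, 112--123.

Hermida-Rivera, H. (2025). Self-equivalent voting rules. arXiv:2506.15310.

Hermida-Rivera, H. and T. T. Kerman (2025). Binary self-selective voting rules. arXiv preprint, June 2025.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

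Kalton, N. J. and J. W. Roberts (1983). Uniformly exhaustive submeasures and nearly additive set functions. \emph{Transactions of the American Mathematical Society} 278, 803--816.

Koray, S. (2000). Self-selective social choice functions verify Arrow and Gibbard--Satterthwaite theorems. \emph{Econometrica} 68, 981--996.

Koray, S. and T. \c{S}enocak (2024). Selection closedness and scoring correspondences. \emph{Social Choice and Welfare} 63.

Koray, S. and A. Slinko (2008). Self-selective social choice functions. \emph{Social Choice and Welfare} 31, 129--149.

Koray, S. and B. \"Unel (2003). Characterization of self-selective social choice functions on the tops-only domain. \emph{Social Choice and Welfare} 20, 495--507.

Kreweras, G. (1965). Aggregation of preference orderings. In \emph{Mathematics and Social Sciences I}, 73--79.

Laslier, J.-F. and N. Picard (2002). Distributive politics and electoral competition. \emph{Journal of Economic Theory} 103, 106--130.

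Myerson, R. B. (1993). Incentives to cultivate favored minorities under alternative electoral systems. \emph{American Political Science Review} 87, 856--869.

Osborne, M. J. and A. Rubinstein (1998). Games with procedurally rational players. \emph{American Economic Review} 88, 834--847.

Tucker, A. W. (1956). Dual systems of homogeneous linear relations. In \emph{Linear Inequalities and Related Systems}, 3--18. Princeton University Press.

\endgroup
\end{document}
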